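# One-Dimensional Phase Retrieval: Box Relaxation with Incomplete Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong, Lou, Marchesini and Zeng proved that a vector in $[0,1]^N$ is binary whenever it shares all $N$ Fourier magnitudes with a binary signal. We show that for signals with at most $d$ runs of ones, a fixed set of $O(d^2\log^6N)$ magnitudes suffices. It also determines the missing magnitudes, and the result is stable under noise. If every run of ones or zeros occupies at least a fraction $\Delta$ of the period, the lowest $O(d/\Delta)$ magnitudes suffice, independently of $N$. This bound has the optimal order $d^2$ when $\Delta$ is comparable to $1/d$. Without separation, exponentially many low frequencies can be insufficient.

## 1. Introduction

A diffraction experiment records the modulus of a Fourier transform and discards its phase. Reconstructing the object from such data is the problem of *phase retrieval*, which is central to crystallography and optics [2]. In practice some magnitudes are lost as well, for instance because the detector has a finite aperture. Prior knowledge must compensate for both losses. A common prior is that the object takes only two values, as a bar code does [3].

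A two-valued constraint is awkward to impose, so it is often replaced by a box constraint. Wong, Lou, Marchesini and Zeng [1, Theorem 4.1] justified this replacement: if $0\le\alpha<\beta$, and $x\in\{\alpha,\beta\}^N$ and $y\in[\alpha,\beta]^N$ have the same Fourier magnitudes, then $y\in\{\alpha,\beta\}^N$. Their proof obtains $\|y\|_2$ from Parseval's identity and therefore needs every magnitude.

Much less is needed when phases are available. Mao [4, Theorem II.5] showed that a binary signal with $d$ runs of ones is determined within the box by its Fourier coefficients of order at most $d$, a result related to the Markov moment problem [5]. Without phases, generic spike trains and splines with $d$ knots can be recovered from $O(d^2)$ magnitudes by Prony-type methods [6, 7]. Those results compare the signal only with other members of the same sparse model. Recently, Xia and Xu [8] proved that almost every finite union of intervals is determined, among such unions and up to shift and reflection, by its magnitudes on the whole real line. We know of no earlier result on exactness of the box relaxation when the phases and some of the magnitudes are both missing. The difficulty is that a competitor in the box has no sparsity, and its energy is unknown.

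This paper makes three contributions.

1. For all signals with at most $d$ runs of ones, we reduce the number of magnitudes in [1, Theorem 4.1] from $N$ to $\min\{N,Cd^2\log^6N\}$ (Theorem 4.1).
2. For separated signals, we prove exactness from a number of low frequencies that does not depend on $N$ (Theorem 4.3). We also give lower bounds (Theorem 4.5) and a uniqueness result (Corollary 4.6).
3. We show that rounding a box solution removes small measurement errors completely (Theorem 5.1).

Section 2 fixes notation and describes the sampling schemes. Section 3 translates the problem into one about autocorrelations. Section 4 contains the results on box relaxation, Section 5 treats noise, and Section 6 lists open questions. The proofs are collected in the appendices.

## 2. Preliminaries

### 2.1. Notations

Signals are real functions on $\mathbb Z_N$ ($N\ge3$) with counting measure, or measurable real functions on $\mathbb T=\mathbb R/\mathbb Z$ with Lebesgue measure. Integrals over $\mathbb Z_N$ are sums.

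- $|t|$ is the cyclic distance from $t$ to $0$, and $*$ is periodic convolution.
- $\hat x(k)=\sum_jx(j)e^{-2\pi ijk/N}$ on $\mathbb Z_N$, and $\hat x(k)=\int x(t)e^{-2\pi ikt}dt$ on $\mathbb T$.
- On $\mathbb Z_N$, $\nabla_\tau v=v(\cdot+\tau)-v$ and $\mathrm{TV}(v)=\|\nabla_1v\|_1$.
- A signal is *binary* if its values lie in $\{0,1\}$. Its *bars* and *gaps* are its maximal cyclic runs of ones and zeros. For values in $\{\alpha,\beta\}$, the bars are the runs of $\beta$.
- $[y]=\mathbb 1_{\{y\ge1/2\}}$ is the rounding of $y$.
- A *knot* of a piecewise linear function is a point where its slope changes. On $\mathbb Z_N$, this is a point where the second difference is nonzero.
- $C$ and $c$ are positive absolute constants that may change from line to line.

### 2.2. Sampling Schemes

We observe $|\hat x(k)|$ for $k$ in a set $\Omega$ of one of two kinds.

- **Low-pass sampling.** Here $\Omega=\{0,1,\dots,K\}$. Since signals are real, this gives all magnitudes with $|k|\le K$.
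- **Variable-density sampling with $m$ draws.** Here $\Omega=\{0,k_1,\dots,k_m\}$, where the $k_i\in\mathbb Z_N$ are independent and take the value $k$ with probability $p_k$ proportional to $1/(1+|k|)$. Such schemes come from total variation reconstruction with known phases [9, 10].

## 3. Autocorrelation and Constraint in Phase Retrieval

For a signal $y$ with values in $[0,1]$, put
$$B_y(t)=\int y(s)\,(1-y(s+t))\,ds .$$
This is $\int y$ minus the periodic autocorrelation of $y$. Hence, if $\int y=\int x$, then
$$\widehat{B_y-B_x}=|\hat x|^2-|\hat y|^2 .\tag{3.1}$$
For $k\neq0$ this identity needs no assumption on the integrals. Moreover, $y$ is binary exactly when $B_y(0)=0$. Our task is thus to determine $B_y(0)$ from part of the spectrum of $B_y$. We use the following elementary properties, which for indicator functions are familiar from the theory of covariograms [12].

**Lemma 3.1.** *Let $y,z$ take values in $[0,1]$.*

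1. *$B_y$ is even and nonnegative, and $|B_y(t+s)-B_y(t)|\le B_y(s)$.*
2. *$\|y-[y]\|_1\le2B_y(0)$ and $\|B_y-B_z\|_\infty\le\|y-z\|_1$.*
3. *If $z$ is binary with $2d$ jumps, then $B_z(t)\le d|t|$, with equality if no bar or gap is shorter than $|t|$. The function $B_z$ is piecewise linear, and its knots are among the at most $4d^2$ differences of jump points.*
4. *On $\mathbb Z_N$, $\mathrm{TV}(B_y-B_z)\le\|y-z\|_1(\mathrm{TV}(y)+\mathrm{TV}(z))$.*

Variable-density sampling enters only through the next inequality. Write
$$\|g\|_\Omega=\max_{k\in\Omega}\frac{1+|k|}{N}\,|\hat g(k)| .$$

**Proposition 3.2.** *Let $n\ge1$ be an integer, and let $\Omega$ be a variable-density set with $m\ge Cn\log^4N\log^2(nN)$ draws. With probability at least $1-1/N$,*
$$\|g\|_\infty\le n^{-1/2}\,\mathrm{TV}(g-f)+C\log^{3/2}N\,\|g\|_\Omega\tag{3.2}$$
*for all $g\in\mathbb R^N$ and all $f\in\mathbb R^N$ with at most $n$ knots.*

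## 4. Box Relaxation with Incomplete Magnitudes

Given a binary signal $x$, we compare the binary problem with complete data,
$$\text{find a binary }y\ \text{ with }\ |\hat y(k)|=|\hat x(k)|\ \text{ for all }k,\tag{P}$$
and the relaxed problem with incomplete data,
$$\text{find }0\le y\le1\ \text{ with }\ |\hat y(k)|=|\hat x(k)|\ \text{ for }k\in\Omega.\tag{Q}$$
By [1, Theorem 4.1], they have the same solutions when $\Omega=\mathbb Z_N$. Our main result replaces $\mathbb Z_N$ by a small set.

**Theorem 4.1.** *Let $1\le d\le N$, and let $\Omega$ be a variable-density set with $m\ge Cd^2\log^6N$ draws. With probability at least $1-1/N$, the following holds simultaneously for all $0\le\alpha<\beta$, all $x\in\{\alpha,\beta\}^N$ with at most $d$ bars, and all $y\in[\alpha,\beta]^N$.*

*If $|\hat y|=|\hat x|$ on $\Omega$, then $y\in\{\alpha,\beta\}^N$ and $|\hat y|=|\hat x|$ on all of $\mathbb Z_N$. In particular, $y$ has as many $\alpha$'s, $\beta$'s and bars as $x$.*

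To apply (3.2) to $B_y-B_x$, we need to know that $y$ has small variation. The proof establishes this by induction from the coarsest scale to the finest. At the finest scale, (3.2) bounds $B_y(0)$ by a small multiple of itself.

**Remark 4.2.** Some restriction on $x$ is unavoidable. As in [4, Theorem II.1], suppose that a real $v\ne0$ satisfies $\hat v=0$ on $\Omega$. For $x=\mathbb 1_{\{v<0\}}$ and small $\epsilon>0$, the signal $x+\epsilon v$ is a non-binary solution of (Q). Taking a cosine for $v$ shows that no pair of frequencies $\pm k$ can be dropped if $x$ is arbitrary. Taking $v$ supported on $2d\le N$ consecutive points shows that Theorem 4.1 requires $|\Omega|\ge d$.

For signals with a minimum width, the lowest frequencies suffice and the grid plays no role.

**Theorem 4.3.** *Let $x$ be a binary signal on $\mathbb T$ with $d\ge1$ bars and $d$ gaps, all of length at least $\Delta$. Let $K\ge Cd/\Delta$. If $y:\mathbb T\to[0,1]$ satisfies $|\hat y(k)|=|\hat x(k)|$ for $0\le k\le K$, then $y$ agrees almost everywhere with a binary signal with $d$ bars, and $|\hat y(k)|=|\hat x(k)|$ for all $k$.*

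Regard a vector on $\mathbb Z_N$ as a step function on $\mathbb T$ with cells of length $1/N$. This multiplies its $k$th coefficient by $\int_0^{1/N}e^{-2\pi ikt}dt$, which is nonzero for $|k|<N$. We obtain the following.

**Corollary 4.4.** *Let $x\in\{0,1\}^N$ have $d\ge1$ bars and $d$ gaps, all of length at least $\Delta N$. For low-pass sampling with $K\ge Cd/\Delta$, problems (P) and (Q) have the same solutions.*

### 4.1. Ambiguities and Uniqueness

When all widths are comparable, Corollary 4.4 uses $O(d^2)$ magnitudes. With phases, $d+1$ coefficients suffice and no separation is needed [4]. Both differences are inherent in the phaseless problem.

**Theorem 4.5.** *In each of the following cases, for all sufficiently large $N$ there is an $x\in\{0,1\}^N$ with $d$ bars for which (Q), with $\Omega=\{0,\dots,K\}$, has a non-binary solution.*

1. *$d\ge2$ is even, $K=d^2/4$, and all bars and gaps of $x$ have length at least $N/(6d)$.*
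2. *$d\ge10$ is a multiple of $5$, $K=2^{d/5}$, and all gaps of $x$ have length at least $N/(6d)$.*

Part 1 shows that Corollary 4.4 has the optimal order when $\Delta=1/(6d)$. Part 2 shows that no polynomial bound in $d$ holds for low-pass sampling if short bars are allowed.

Shifts and reflections are the trivial ambiguities of (P). For almost every signal they are the only ambiguities of (Q). The next statement is a periodic counterpart of the generic uniqueness theorem in [8], with finitely many measurements and arbitrary competitors in the box.

**Corollary 4.6.** *In Theorem 4.3, suppose that $1$ and the jump points of $x$ are linearly independent over $\mathbb Q$. Then $y$ is a shift of $x$ or of its reflection.*

### 4.2. Extensions to other sampling schemes

The reductions in [1, Section 4.2 and Appendix D] carry Theorem 4.1 over to other measurements. Let $x\in\{0,1\}^N$ have at most $d$ bars, and let $y\in[0,1]^N$.

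- **Oversampling.** Padding with zeros to length $M$ creates at most one more bar. Hence $O(d^2\log^6M)$ magnitudes of the $M$-point transform force $y$ to be binary and determine the other magnitudes.
- **Short-time Fourier transform.** Suppose that the windows are nonzero constants on intervals that cover the signal. Each section of $x$ has at most $d+1$ bars, so $O(d^2\log^6N)$ magnitudes per window force $y$ to be binary.
- **Frequency-resolved optical gating.** At zero delay, the trace of $y$ gives the magnitudes of its entrywise square $y^2$. Since $x^2=x$, the entries at zero delay and frequencies in $\Omega$ already force $y$ to be binary.

## 5. Denoising

By [1, Proposition 5.2], the autocorrelation of a binary signal can be restored by rounding if all $N$ magnitudes are known with error below $1/(8\|x\|_0)$. With incomplete data, one can round the box solution itself. The tolerance then depends on the number of bars instead of the number of ones.

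**Theorem 5.1.** *Let $\Omega$ be as in Theorem 4.1. With probability at least $1-1/N$, the following holds for all $x\in\{0,1\}^N$ with at most $d$ bars and all $y\in[0,1]^N$. If*
$$\epsilon:=\max_{k\in\Omega}\big||\hat y(k)|-|\hat x(k)|\big|\le\frac{c}{d\log^{3/2}N},$$
*then $[y]$ solves (P), and $\|y-[y]\|_1\le Cd\,\epsilon\log^{3/2}N$.*

Suppose that the measurement error is at most half of this tolerance. Then any point of the box that fits the data within that error rounds to an exact solution of (P).

## 6. Conclusions

For signals with few bars, the box relaxation remains exact when most magnitudes are missing. Theorem 4.1 saves measurements for $d\le c\sqrt N/\log^3N$; we have not optimized the constants or the logarithms. The results describe the solutions of (Q) and do not guarantee that a particular algorithm finds one.

Two questions remain. We proved that the order $d^2$ is necessary for low-pass sampling, but not for every choice of $\Omega$. We also do not know whether a low-pass cutoff depending only on $d$ suffices without separation. By Theorem 4.5, it would have to grow at least exponentially.

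## Appendix A. Proof of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* Let $F(p,q)=p+q-2pq$, the probability that independent Bernoulli variables with means $p$ and $q$ differ. Then
$$2B_y(t)=\int F(y(s),y(s+t))\,ds.\tag{A.1}$$
The function $F$ is symmetric and nonnegative, satisfies $F(p,r)\le F(p,q)+F(q,r)$, and is $1$-Lipschitz in each variable. Together with $\min(p,1-p)\le2p(1-p)$, this gives parts 1 and 2.

For binary $z$ we have $2B_z(t)=\|z(\cdot+t)-z\|_1$, and the second derivative of $B_z$ is the autocorrelation of the derivative of $z$. The same holds with differences on $\mathbb Z_N$. This gives part 3.

Finally, write $\tilde y(s)=y(-s)$. Part 4 follows from $y*\tilde y-z*\tilde z=(y-z)*\tilde y+z*(\tilde y-\tilde z)$. ∎

We use the following case of a theorem of Brugiapaglia, Dirksen, Jung and Rauhut.

**Theorem A.1** ([11, Theorem 1.1]). *Let $s,\Lambda\ge1$. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^N$ with $\|X\|_\infty^2\le\Lambda$ and $\mathbb E|\langle w,X\rangle|^2=\|w\|_2^2$ for all $w$. Suppose that $m\ge Cs\Lambda\log(eN)\log^2(2s\Lambda)$. Then, with probability at least $1-2e^{-cm/(s\Lambda)}$,*
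$$\frac1m\sum_i|\langle w,X_i\rangle|^2\ge\frac14\|w\|_2^2\quad\text{whenever }\|w\|_1\le\sqrt s\,\|w\|_2 .$$

Following Krahmer and Ward [9], we apply it in a Haar basis.

*Proof of Proposition 3.2.* **Step 1: the Haar norm.** Split $\{0,\dots,N-1\}$ recursively, dividing each interval $I$ with $|I|\ge2$ into two intervals whose sizes differ by at most one. Let $\psi_I$ be a unit vector of mean zero, supported on $I$ and constant on both parts. These vectors and the constant unit vector form an orthonormal basis. Let $\|v\|_*$ be the $\ell_1$ norm of the coefficients of $v$ in this basis.

We have $\|\psi_I\|_\infty\le C|I|^{-1/2}$. Hence $|\langle v,\psi_I\rangle|$ is at most $C|I|^{-1/2}\sum_I|v|$, and also at most $C|I|^{1/2}$ times the variation of $v$ within $I$. The intervals of generation $l$ are disjoint and have sizes comparable to $N2^{-l}$. Using the first bound when $N2^{-l}\ge\tau$ and the second otherwise gives
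$$\|v\|_*\le C\big(\tau^{-1/2}\|v\|_1+\tau^{1/2}\mathrm{TV}(v)\big),\qquad1\le\tau\le N.\tag{A.2}$$
If $q$ is affine on an arc $J$, then $\max_J|q|\le C|J|^{-1/2}\|q\mathbb 1_J\|_2$. So (A.2) with $\tau=|J|$ gives $\|q\mathbb 1_J\|_*\le C\|q\mathbb 1_J\|_2$. By the Cauchy–Schwarz inequality,
$$\|q\|_*\le C\sqrt n\,\|q\|_2\quad\text{if $q$ is affine on each of $O(n)$ arcs partitioning }\mathbb Z_N.\tag{A.3}$$

**Step 2: sampling.** For $k\ne0$ we have $|\hat v(k)|\le\min\{\|v\|_1,\,N\,\mathrm{TV}(v)/(4|k|)\}$. Multiplying the two bounds shows that every basis vector satisfies $|\hat\psi(k)|^2\le CN/(1+|k|)$, and this also holds at $k=0$. Thus $|\hat\psi(k)|^2/(Np_k)\le C\log N$.

Apply Theorem A.1 to $X=\big(\overline{\hat\psi(k)}/\sqrt{Np_k}\big)_\psi$, with $\Lambda=C\log N$ and $s=C_1n\log^2N$, where $C_1$ is a large constant. With probability at least $1-1/N$, every $v$ satisfies
$$\|v\|_2\le s^{-1/2}\|v\|_*+2\mathcal E(v),\qquad\mathcal E(v)^2=\frac1m\sum_i\frac{|\hat v(k_i)|^2}{Np_{k_i}}.\tag{A.4}$$

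**Step 3: one scale.** Fix $1\le\tau\le N$. Put $V=\mathrm{TV}(g-f)$, $v=\nabla_\tau g$ and $r=\nabla_\tau(g-f)$. Since $\|r\|_1\le\tau V$ and $\mathrm{TV}(r)\le2V$, (A.2) gives $\|r\|_*\le C\sqrt\tau V$.

Write $r=r_1+r_2$, where $r_1$ consists of the $n$ largest Haar terms. Then $\|r_2\|_2\le\|r\|_*/\sqrt n$. The function $v-r_2=\nabla_\tau f+r_1$ has $O(n)$ affine pieces, so (A.3) yields
$$\|v\|_*\le C\sqrt n\,(\|v\|_2+\|r_2\|_2)+\|r_2\|_*\le C\sqrt n\,\|v\|_2+C\sqrt\tau V.$$
Also, $|e^{2\pi ik\tau/N}-1|^2\le C\tau|k|/N$ implies $\mathcal E(v)^2\le C\tau\log N\,\|g\|_\Omega^2$. Insert both bounds into (A.4). For large $C_1$, the multiple of $\|v\|_2$ on the right can be absorbed, and
$$\|\nabla_\tau g\|_2\le C\sqrt\tau\,S,\qquad S=s^{-1/2}V+\log^{1/2}N\,\|g\|_\Omega .$$

**Step 4: summing the scales.** Let $A_\tau g=\tau^{-1}\sum_{0\le i<\tau}g(\cdot+i)$. Since $A_{2\tau}g-A_\tau g=\frac12A_\tau\nabla_\tau g$, the Cauchy–Schwarz inequality gives $\|A_{2\tau}g-A_\tau g\|_\infty\le CS$.

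The mean $\bar g$ satisfies $|\bar g|\le\|g\|_\Omega$ and $\bar g-g=N^{-1}\sum_{i=1}^N\nabla_ig$. For the power of two $\tau\in(N/2,N]$, it follows that
$$\|A_\tau g\|_\infty\le|\bar g|+\tau^{-1/2}\|g-\bar g\|_2\le CS.$$
Summing over powers of two gives $\|g\|_\infty\le CS\log N$. For large $C_1$ this is (3.2). ∎

## Appendix B. Proof of Theorems 4.1 and 5.1

*Proof of Theorem 5.1.* Assume that (3.2) holds with $\sqrt n=10^5d$, and let $g=B_y-B_x$.

For $k\ne0$ we have $|\hat x(k)|\le dN/(2|k|)$, so $|\hat g(k)|\le\epsilon(dN/|k|+\epsilon)$ on $\Omega\setminus\{0\}$. Also,
$$|\hat g(0)|=\Big|\sum y-\sum x\Big|\,\Big|N-\sum y-\sum x\Big|\le N\epsilon.$$
Let $\eta$ denote the last term of (3.2) for this $g$. Then $\eta\le Cd\epsilon\log^{3/2}N$, and we choose $c$ so that $\eta,\epsilon\le1/4$.

**Step 1: induction on scales.** We claim that for every power of two $\tau\ge1$ there is a binary $z$ with
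$$\mathrm{TV}(z)\le80d,\qquad\|y-z\|_1\le40d\tau.\tag{B.1}$$
For $\tau\ge N$, take $z=0$. Now let $\tau<N$, and suppose that $z$ satisfies (B.1) at scale $2\tau$. Put $y_\tau=A_\tau y$ and $x_\tau=A_\tau x$, with $A_\tau$ as in Appendix A. For every $v$,
$$\|A_\tau v-v\|_1\le\tau\,\mathrm{TV}(v),\qquad\mathrm{TV}(A_\tau v)\le\min\{\mathrm{TV}(v),\,2\|v\|_1/\tau\}.$$
Hence $\|y_\tau-z\|_1\le160d\tau$ and $\mathrm{TV}(y_\tau)\le240d$. Lemma 3.1(4) gives
$$\mathrm{TV}(B_{y_\tau}-B_z)\le51200\,d^2\tau,\qquad\mathrm{TV}(B_{x_\tau}-B_x)\le8d^2\tau.$$

Let $\xi$ be the difference of two independent uniform elements of $\{0,\dots,\tau-1\}$. Then $B_{y_\tau}(t)=\mathbb EB_y(t+\xi)$, and likewise for $x$. So $G=B_{y_\tau}-B_{x_\tau}$ is an average of shifts of $g$, and $\|G\|_\Omega\le\|g\|_\Omega$. Apply (3.2) to $G$ and to $B_z-B_x$, which has at most $n$ knots:
$$\|G\|_\infty\le0.52\,d\tau+\eta\le d\tau .$$
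Since $B_{x_\tau}(t)\le d(|t|+\tau)$, we get $B_{y_\tau}(t)\le d(|t|+2\tau)$. By Lemma 3.1(1),
$$B_y(t)\le\mathbb EB_y(t+\xi)+\mathbb EB_y(\xi)\le5d\tau\qquad(|t|\le\tau).\tag{B.2}$$

Cut $\mathbb Z_N$ into at most $2N/\tau$ arcs of at most $\tau$ points, and rotate this partition uniformly at random. On each arc, let $z'$ equal the value of $[y]$ at the first point of the arc. For $p,q\in[0,1]$, both $|q-[p]|$ and $|[q]-[p]|$ are at most $2F(p,q)$. By (A.1) and (B.2), each point therefore contributes at most $20d\tau/N$ to $\mathbb E\|y-z'\|_1$, and each arc contributes at most $20d\tau/N$ to $\mathbb E\,\mathrm{TV}(z')$. Thus
$$\mathbb E\Big(\tau^{-1}\|y-z'\|_1+\tfrac12\mathrm{TV}(z')\Big)\le40d.$$
Some rotation gives (B.1) at scale $\tau$, which proves the claim.

**Step 2: the finest scale.** At $\tau=1$, (B.1) gives $\mathrm{TV}(y)\le160d$ and $\|y-[y]\|_1\le40d$, so $\mathrm{TV}([y])\le240d$. Hence $f=B_{[y]}-B_x$ has at most $n$ knots. Put $D=B_y(0)=g(0)$. Parts 2 and 4 of Lemma 3.1 give $\mathrm{TV}(g-f)\le800dD$. By (3.2),
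$$D\le\|g\|_\infty\le0.008D+\eta .$$
Therefore $\|g\|_\infty\le1.01\eta$ and $\|y-[y]\|_1\le2.02\eta$, which is the stated estimate.

It follows that $\|f\|_\infty\le3.03\eta<1$ and $|\sum[y]-\sum x|\le2.02\eta+\epsilon<1$. Both quantities are integers, so they vanish. By (3.1), $[y]$ solves (P). ∎

*Proof of Theorem 4.1.* Both signals are nonnegative and $0\in\Omega$, so their sums agree. The map $v\mapsto(v-\alpha)/(\beta-\alpha)$ preserves this equality and rescales all other magnitudes by a common factor. Now apply Theorem 5.1 with $\epsilon=0$. The numbers of bars agree because $\mathrm{TV}(z)=2B_z(1)$ for binary $z$. ∎

## Appendix C. Proof of Theorem 4.3

We use three classical facts about trigonometric polynomials of degree at most $K$ [13, Chapters 4 and 7].

- There is such a polynomial $\Psi\ge0$ with $\int\Psi=1$ and $\int|t|\Psi\le C/K$ (Jackson's kernel).
- A smooth $h$ lies within $CK^{-4}\|h^{(4)}\|_1$ of such a polynomial in $L^1$ (Jackson's theorem).
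- Every such polynomial $h$ satisfies $\|h'\|_\infty\le2\pi K\|h\|_\infty$ (Bernstein's inequality).

Let $L$ be the least even integer with $L\ge20/\Delta$, and put $a=1/L$ and $\theta=d/(Ka)$. Since $\Delta\le1/(2d)$, we have $\Delta/21\le a\le\Delta/20$ and $L\ge40d$. By enlarging the constant in the theorem, we may assume that $\theta$ is below any prescribed absolute constant.

By (3.1), $g=B_y-B_x$ is orthogonal to all trigonometric polynomials of degree at most $K$. Lemma 3.1 gives
$$\|B_y-B_y*\Psi\|_\infty\le\int\Psi B_y=\int\Psi B_x\le Cd/K,$$
and the same bound holds for $B_x$. Since $g*\Psi=0$,
$$\|g\|_\infty\le C\theta a.\tag{C.1}$$

We first approximate $y$ by a separated binary signal.

**Lemma C.1.** *There are a binary $z$ with exactly $2d$ jumps $t_1,\dots,t_{2d}$, and a partition of $\mathbb T$ into arcs $J_j\supset(t_j-3a,t_j+3a)$, such that $u=y-z$ satisfies*
$$\int_{J_j}u=0,\qquad\int_{J_j}|u|\le C\sqrt\theta\,a\qquad\text{for all }j.$$

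*Proof.* Let $w=[y]$. By (C.1) and Lemma 3.1(2), both $\|y-w\|_1$ and $\|B_w-B_x\|_\infty$ are at most $C\theta a$.

Call a triple of points *alternating* if $w$ takes the values $0,1,0$ or $1,0,1$ on it. Let $t,t'\ge0$ with $t+t'\le9a$. By (A.1), the set of $s$ for which $(s,s+t,s+t+t')$ is alternating has measure
$$B_w(t)+B_w(t')-B_w(t+t')\le C\theta a,\tag{C.2}$$
where we used that $B_x(t)=dt$ on $[0,\Delta]$.

Choose $p\in\mathbb T$ uniformly, and put $p_i=p+ia$ for $i\in\mathbb Z_L$. Call the cell $(p_i,p_{i+1})$ a *transition* if $w(p_i)\ne w(p_{i+1})$, and let $\nu(p)$ count the transitions. Then $\mathbb E\nu=2LB_w(a)=2d+O(\theta)$.

For $0<t<a$, merge the grids with offsets $p$ and $p+t$. The number of changes of $w$ along the merged grid exceeds $\nu(p)$ by twice the number of alternating triples $(p_i,p_i+t,p_{i+1})$. The analogous statement holds for $\nu(p+t)$. Hence (C.2) gives $\mathbb E|\nu(p+t)-\nu(p)|\le C\theta$. Since $\nu$ has period $a$, averaging over $t$ yields $\mathbb E|\nu-2d|\le C\theta$.

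Define three more random variables:

- $Y_1$ is the number of alternating triples $(p_{i-1},p_i,p_{i+l})$ with $1\le l\le8$;
- $Y_2$ is the total measure of points $s\in(p_i,p_{i+1})$ for which $(p_i,s,p_{i+1})$ is alternating;
- $Y_3$ is the total area of pairs $p_i<s<s'<p_{i+1}$ for which $(p_i,s,s')$ is alternating.

By (C.2), the expectation of $|\nu-2d|+Y_1+Y_2/a+Y_3/a^2$ is at most $C\theta<1$. Fix $p$ for which this quantity is at most $C\theta$. Then $\nu=2d$ and $Y_1=0$, so consecutive transitions are separated by at least eight cells. Define the arcs $J_j$ by cutting midway between consecutive transitions.

On a cell that is not a transition, replace $w$ by its value at the endpoints. The total $L^1$ change is $Y_2$. On a transition, replace $w$ by the single step from $w(p_i)$ to $w(p_{i+1})$ that has the same integral. This changes $w$ on sets of equal measure $\mu$ on the two sides of the step. A point from each set, together with $p_i$, forms an alternating triple, so $\mu^2\le Y_3$.

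The resulting signal has one jump in each $J_j$, and is within $C\sqrt\theta a$ of $y$ in $L^1(J_j)$. Moving that jump by at most $C\sqrt\theta a\le a$ makes the integrals over $J_j$ equal. ∎

Put $r(s)=|s-t_j|$ for $s\in J_j$, and
$$W(\sigma)=\int|u|\min(r,\sigma),\qquad f=B_x-B_z .$$
Then $g=(B_y-B_z)-f$, and $f=0$ on $[-a,a]$ by Lemma 3.1(3).

**Lemma C.2.** *Let $0<\sigma\le a$. Let $h$ be smooth and even, with $h\ge0$ on $[-a,a]$ and $h\ge1/2$ on $[-\sigma,\sigma]$. Put $h_\infty=h\mathbb 1_{\{|t|>a\}}$ and $\varphi=h_\infty*(1-2z)-h*u$. If $\|\varphi'\|_\infty+2\|\varphi\|_\infty/\sigma\le1/2$, then*
$$\int h\,(B_y-B_z)\ge W(\sigma)/2 .$$

*Proof.* Let $h_0=h-h_\infty$. Expanding $\int hB_y=\int y\cdot(h*(1-y))$ gives
$$\int h\,(B_y-B_z)=\int u\cdot\big(h_0*(1-2z)\big)+\int u\varphi .$$
For $s\in J_j$, no jump other than $t_j$ lies within distance $a$ of $s$. Hence
$$h_0*(1-2z)(s)=2(1-2z(s))\int_0^{\min(r(s),a)}h .$$
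The box constraint gives $u(1-2z)=|u|$, so the first term is at least $W(\sigma)$. In the second term we may replace $\varphi$ by $\varphi-\varphi(t_j)$ on $J_j$, since $\int_{J_j}u=0$. This difference is at most $\frac12\min(r,\sigma)$ in modulus. ∎

We do not know that $z$ solves (P), so $f$ may be nonzero away from the origin. We neutralize it with a polynomial that follows its sign. Sign matching is the idea behind the Sturm–Hurwitz theorem and the certificates in [4]. Here the polynomial must also be sharply localized.

**Lemma C.3.** *There are a number $K_0$ with $d/a\le K_0\le Cd/a$ and an even trigonometric polynomial $h$ of degree at most $K_0$ such that $h(0)=\|h\|_\infty=1$, $h\ge0$ on $[-a,a]$, $hf\le0$ everywhere, and*
$$|h(t)|\le\frac1{1000\,aK_0}\Big(\frac a{|t|}\Big)^2\qquad(|t|\ge a).$$

*Proof.* The jumps of $x$ are more than $a$ apart, and so are those of $z$. An interval of length $a$ therefore contains at most $4d$ knots of $f$. Each linear piece changes sign at most once. So there are points $a\le s_1<\dots<s_P<1/2$, at most $10d$ in any interval of length $a$, such that $(-1)^if\le0$ on $[s_i,s_{i+1}]$ for $0\le i\le P$. Here $s_0=0$ and $s_{P+1}=1/2$.

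Let $n=\max(11d,n_0)$, where $n_0$ is a large absolute integer. For $i=1,\dots,L/2-1$ in turn, add double points to $[ia,(i+1)a)$ until $[a,(i+1)a)$ contains $in$ or $in+1$ points. The resulting multiset $Z$ satisfies
$$\big|\#(Z\cap[0,s])-ns/a\big|\le2n\qquad(0\le s\le1/2).\tag{C.3}$$
Define
$$R(t)=\prod_{s\in Z}\Big(1-\frac{\sin^2\pi t}{\sin^2\pi s}\Big)=\prod_{s\in Z}\frac{\sin\pi(s-t)\,\sin\pi(s+t)}{\sin^2\pi s}.$$
Double points do not affect the sign, so $Rf\le0$. Also $R(0)=1$, $0\le R\le1$ on $[-a,a]$, and $\deg R\le n/a$.

Fix $a\le t\le1/2$. Put $\lambda(s)=\log\max(|\sin\pi s|,\sin\pi a)$ and $\Phi(s)=\lambda(s-t)+\lambda(s+t)-2\lambda(s)$. Then $\log|R(t)|\le\sum_{s\in Z}\Phi(s)$. The function $\Phi$ is even and has mean zero, so $|\Phi(1/2)|\le\int_0^{1/2}|\Phi'|$. Integration by parts with (C.3) gives
$$\log|R(t)|\le4n\int_0^{1/2}|\Phi'|\le4n\int_{\mathbb T}|\lambda'(s+t)-\lambda'(s)|\,ds .$$
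We have $\lambda'(s)=0$ for $|s|<a$, while $|\lambda'(s)|\le1/|s|$ and $|\lambda''(s)|\le C/|s|^2$ for $|s|>a$. The range $|s|\le2t$ thus contributes at most $4\log(3t/a)$ to the last integral. The remaining range contributes at most $Ct\int_{2t}^\infty s^{-2}ds\le C$. Hence, for an absolute integer $C_0\ge1$,
$$|R(t)|\le(2t/a)^{C_0n}.$$

The polynomial $\kappa(t)=\big(\sin(2\pi Lt)/(2L\sin\pi t)\big)^2$ has degree less than $2/a$. It satisfies $\kappa(0)=1$ and $0\le\kappa(t)\le\min\{1,a^2/(16|t|^2)\}$. Take $h=R\kappa^{C_0n}$ and $K_0=3C_0n/a$. For $|t|\ge a$,
$$|h(t)|\le\Big(\frac a{8|t|}\Big)^{C_0n}\le8^{-n}\Big(\frac a{|t|}\Big)^2 .$$
It remains to choose $n_0$ so that $8^n\ge3000C_0n$ for all $n\ge n_0$. ∎

*Proof of Theorem 4.3.* We apply Lemma C.2 twice.

First take $h(t)=\chi(t/a)$ and $\sigma=a/2$. Here $\chi$ is a fixed smooth even function with $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Then $h_\infty=0$. An arc of length $2a$ meets at most two of the $J_j$, so Lemma C.1 gives $\|h*u\|_\infty\le C\sqrt\theta a$ and $\|h'*u\|_\infty\le C\sqrt\theta$. Lemma C.2 therefore applies. Since $hf=0$, Jackson's theorem and (C.1) give
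$$W(a/2)\le2\int hg\le C\|g\|_\infty K^{-4}a^{-3}\le Ca^2(Ka)^{-4}.$$
Split $\int|u|$ according to whether $r$ exceeds $\rho=a(Ka)^{-2}\le a/2$. This yields
$$\|u\|_1\le4d\rho+W(a/2)/\rho\le Cd\rho=C\theta/K.\tag{C.4}$$

Next take $h$ from Lemma C.3, and $\sigma=1/(4\pi K_0)$. For small $\theta$ we have $K_0\le K$. Bernstein's inequality gives $\|h'\|_\infty\le2\pi K_0$, so $h\ge1/2$ on $[-\sigma,\sigma]$. Moreover, $\|h_\infty\|_\infty\le1/(1000d)$ and $\|h_\infty\|_1\le1/(500K_0)$, and $1-2z$ has total variation $4d$. By (C.4),
$$\|\varphi'\|_\infty+\frac{2\|\varphi\|_\infty}\sigma\le\frac4{1000}+\frac{8\pi}{500}+CK_0\|u\|_1\le\frac12 .$$
Lemma C.2 and the inequality $hf\le0$ now give
$$0=\int hg=\int h\,(B_y-B_z)-\int hf\ge W(\sigma)/2 .$$
Thus $y=z$ almost everywhere.

Finally, $g''=B_z''-B_x''$ is a combination of at most $8d^2$ point masses. Its Fourier coefficients vanish for $|k|\le K$, and $K\ge d/a\ge40d^2$. Since Vandermonde matrices are invertible, $g''=0$. By (3.1), all the magnitudes agree. ∎

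## Appendix D. Proof of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5.* We first construct examples on $\mathbb T$. Given signals $x_1,\dots,x_n$ and $v$ on $[-1/2,1/2)$, define
$$x\big((j+s)/n\big)=x_j(s),\qquad y\big((j+s)/n\big)=x_j(s)+v(s),\qquad X=\frac1n\sum_jx_j .$$
The difference $y-x$ has period $1/n$, so $\hat y=\hat x$ off the multiples of $n$. Also $\hat x(nk)=\hat X(k)$ and $\hat y(nk)=\hat X(k)+\hat v(k)$. Hence
$$|\hat X+\hat v|=|\hat X|\ \text{ for }|k|\le M\quad\Longrightarrow\quad|\hat y|=|\hat x|\ \text{ for }|k|<n(M+1).\tag{D.1}$$

**Case 1.** Let $n=d/2$ and $I=[0.3,0.4]$, and fix distinct $r_1,\dots,r_n\in(0.1,0.2)$. Put
$$x_j=\mathbb 1_{[-r_j,s_j]}+\mathbb 1_I,\qquad v=(1-\epsilon)(\mathbb 1_{-I}-\mathbb 1_I).$$
Since $v$ is odd, $\hat X(k)+\hat v(k)=\overline{\hat X(k)}$ holds exactly when
$$\frac1n\sum_j\int_{-r_j}^{s_j}\sin(2\pi ks)\,ds+\epsilon\int_I\sin(2\pi ks)\,ds=0 .$$
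These equations, for $1\le k\le n$, hold at $\epsilon=0$ and $s_j=r_j$. Their Jacobian in $(s_j)$ at that point is $n^{-1}(\sin2\pi kr_j)_{k,j}$. It is invertible because $\sin(k\phi)/\sin\phi$ is a polynomial of degree $k-1$ in $\cos\phi$.

The implicit function theorem gives a solution with $\epsilon>0$ small and all $s_j\in(0.1,0.2)$. So (D.1) applies with $M=n$, which covers $|k|\le d^2/4$. The signal $y$ lies in the box and takes the value $\epsilon$ on an interval. The bars and gaps of $x$ have length at least $1/(10n)=1/(5d)$.

**Case 2.** Let $n=d/5$ and $\ell_j=2^{-j}/10$ for $1\le j\le n$. Put
$$\rho=\frac1n\sum_j\mathbb 1_{[0,\ell_j]},\qquad\mu=\frac1n\sum_j\delta_{\ell_j},$$
so that $2\pi ik\hat\rho(k)=1-\hat\mu(k)$.

For each $q\in[0,1]$ with reduced denominator $2^l$, $0\le l\le n$, place an atom of *level* $l$ and mass $(2n)^{-l}$ at both points $\pm(1/4+q/10)$. Call the resulting even measure $\phi$, and let $\phi_0$ consist of its four atoms of level $0$.

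An atom of level $l\ge1$ has an atom of lower level at distance $\ell_l$ to its left. So $\mu*\phi$ has mass at least $n^{-1}(2n)^{1-l}=2(2n)^{-l}$ at each atom of level $l\ge1$. Consequently
$$\omega=\phi_0-\phi+\mu*\phi$$
is a positive measure with at least $2(2^n-1)$ atoms, all in $0.2\le|s|\le0.4$.

Put $x_j=\mathbb 1_{[0,\ell_j]}+\phi_0*\mathbb 1_{[0,\epsilon]}$ and $M=2^n-2$. For $|k|\le M$, define
$$c_k=\hat X(k)\,e^{-2\pi ik\epsilon\hat\phi(k)}=\hat\rho(k)+\epsilon\,\hat\omega(k)+O(\epsilon^2),$$
where the implied constant depends on $n$. Since $\hat\phi$ is real and even, $|c_k|=|\hat X(k)|$ and $c_{-k}=\overline{c_k}$.

Consider the linear map that sends real masses at the atoms of $\omega$ to their Fourier coefficients with $|k|\le M$. There are more than $2M$ atoms, so by Vandermonde's determinant it maps onto the conjugate-symmetric vectors. Replace each atom by the uniform density on a sufficiently short fixed interval around it. The map remains onto, and $\hat\omega$ still has a preimage with strictly positive masses.

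For small $\epsilon$, there is therefore a nonzero step function $w\ge0$ with $\epsilon\hat w(k)=c_k-\hat\rho(k)$ for $|k|\le M$. It is bounded independently of $\epsilon$ and vanishes on $[0,\ell_1]$. Take $v=\epsilon w-\phi_0*\mathbb 1_{[0,\epsilon]}$. Then $x_j+v=\mathbb 1_{[0,\ell_j]}+\epsilon w$ lies in the box and is not binary. By (D.1), the magnitudes agree for $|k|<n(2^n-1)$, which covers $|k|\le2^n$. The signal $x$ has $5n$ bars, and its gaps have length at least $(0.1-\epsilon)/n\ge1/(5d)$.

**Discretization.** In both cases, $y$ equals a constant in $(0,1)$ on some open interval $U$. Choose bounded real functions $\psi_0,\dots,\psi_{2K}$, compactly supported in $U$, whose coefficient vectors for $|k|\le K$ form a basis of the conjugate-symmetric vectors. Narrow bumps at distinct points will do.

Obtain $x_N$ by rounding the jumps of $x$ to multiples of $1/N$. Since $\hat x_N(k)\to\hat x(k)$, there are conjugate-symmetric vectors $(c_k^N)_{|k|\le K}$ with $|c^N_k|=|\hat x_N(k)|$ and $c_k^N\to\hat y(k)$. Let $E_N$ denote averaging over the grid cells, so that $E_Nv\to v$ in $L^1$ for every integrable $v$. For large $N$, we can solve for real numbers $\gamma_i^N\to0$ such that
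$$y_N=E_N\Big(y+\sum_i\gamma_i^N\psi_i\Big)$$
has the coefficients $c_k^N$. For large $N$, $y_N$ lies in the box and is not binary, and $x_N$ has $d$ bars and the stated widths. Their values on the cells are the required vectors. ∎

*Proof of Corollary 4.6.* Let $t_1,\dots,t_{2d}$ be the jumps of $x$. By Theorem 4.3, $y$ is binary with $2d$ jumps, and $B_y''=B_x''$. This measure has $2d(2d-1)$ distinct atoms away from $0$. Hence every difference of two distinct jumps of $y$ has the form $t_i-t_j$.

Shift one jump of $y$ to $0$. The others are then $2d-1$ points of the form $t_i-t_j$ with $i\ne j$. By linear independence, two such points differ by a third only if they share the index $i$ or the index $j$. It follows that all of them share $i$, or all share $j$.

So, after a shift and possibly a reflection, $y$ has the same jumps as $x$, and equals $x$ or $1-x$. The second case is impossible because $\int y=\int x$ is irrational. ∎

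## References

[1] W. H. Wong, Y. Lou, S. Marchesini and T. Zeng. One-dimensional phase retrieval: regularization, box relaxation and uniqueness. arXiv:1904.10157.

[2] R. P. Millane. Phase retrieval in crystallography and optics. *J. Opt. Soc. Am. A* 7 (1990), 394–411.

[3] S. Esedoglu. Blind deconvolution of bar code signals. *Inverse Problems* 20 (2004), 121–135.

[4] Y. Mao. Reconstruction of binary functions and shapes from incomplete frequency information. arXiv:1104.0446.

[5] M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems.* American Mathematical Society, 1977.

[6] Y. Chen, Y. C. Eldar and A. J. Goldsmith. An algorithm for exact super-resolution and phase retrieval. arXiv:1310.7552.

[7] R. Beinert and G. Plonka. Sparse phase retrieval of one-dimensional signals by Prony's method. arXiv:1701.08947.

[8] Y. Xia and Z. Xu. Fourier phase retrieval for finite unions of intervals. arXiv:2606.19855.

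[9] F. Krahmer and R. Ward. Stable and robust sampling strategies for compressive imaging. arXiv:1210.2380.

[10] C. Poon. On the role of total variation in compressed sensing. arXiv:1407.5339.

[11] S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.* 53 (2021). arXiv:2005.06994.

[12] G. Matheron. *Random Sets and Integral Geometry.* Wiley, 1975.

[13] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.
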